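# A Short Proof Of Strong Convergence Of A Modified Mann Algorithm For Convex Minimization And Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sow, Djitte and El Yekheir combined Mann and gradient-projection steps in a real Hilbert space to find a minimizer of a smooth convex function that is also a fixed point of a quasi-nonexpansive and of a firmly nonexpansive mapping. Assuming that a solution exists, and under demiclosedness and parameter conditions, they proved strong convergence to the solution of least norm. We give a self-contained proof based on one inequality and one weak compactness argument. It needs no preliminary bound on the iterates, no division into cases and no lemma of Maingé type. The same proof works on every closed convex set containing the origin, and under weaker conditions on the parameters.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. For a convex differentiable function $g:K\to\mathbb R$, let $\Omega$ be the set of solutions of

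$$\min_{x\in K} g(x). \tag{1}$$

The gradient-projection method for (1) iterates the mapping $P_K(I-\lambda\nabla g)$. Like the method of Mann [11], it can fail to converge in norm in infinite dimensions [17]. A remedy going back to Halpern [8] is to pull each iterate slightly towards a fixed anchor.

Write $Fix(U)$ for the set of fixed points of $U:K\to K$. The mapping $U$ is called

1. *nonexpansive* if $\|Ux-Uy\|\le\|x-y\|$ for all $x,y\in K$;
2. *firmly nonexpansive* if $\|Ux-Uy\|^2\le\langle Ux-Uy,x-y\rangle$ for all $x,y\in K$;
3. *quasi-nonexpansive* if it has a fixed point and $\|Ux-p\|\le\|x-p\|$ for all $x\in K$ and $p\in Fix(U)$.

We call $I-U$ *demiclosed at $0$* if $Uq=q$ whenever $u_k\in K$, $u_k\rightharpoonup q$ and $u_k-Uu_k\to0$. Here $\rightharpoonup$ denotes weak convergence.

Sow, Djitte and El Yekheir [14] work under the following hypotheses.

**(H1)** $g:K\to\mathbb R$ is convex and Fréchet differentiable, $\nabla g$ is $\frac1\alpha$-Lipschitz on $K$, and $0<\lambda<2\alpha$.

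**(H2)** $T_1:K\to K$ is quasi-nonexpansive, $T_2:K\to K$ is firmly nonexpansive, and $\Gamma:=\Omega\cap Fix(T_1)\cap Fix(T_2)\ne\emptyset$.

**(H3)** $I-T_1\circ T_2$ is demiclosed at $0$.

Given $x_0\in K$ and sequences $\{\alpha_n\},\{\lambda_n\},\{\theta_n\},\{\beta_n\}$ in $(0,1)$, their algorithm is

$$\begin{cases} z_n=\theta_nx_n+(1-\theta_n)T_1\circ T_2x_n,\\ y_n=\beta_nz_n+(1-\beta_n)P_K(I-\lambda\nabla g)z_n,\\ x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n.\end{cases} \tag{2}$$

We put $t_n:=\alpha_n(1-\lambda_n)$. This is the weight that the last line of (2) gives to the origin.

**Theorem 1 ([14, Theorem 11])** *Let $K$ be a nonempty closed convex cone, and assume (H1)–(H3) together with*

*(i) $\alpha_n\to0$, $\lambda_n\to1$ and $\sum_n t_n=\infty$;*

*(ii) $\liminf_n\theta_n(1-\theta_n)>0$;*

*(iii) $\liminf_n\beta_n(1-\beta_n)>0$.*

*Then the sequence $\{x_n\}$ of (2) converges in norm to $p=P_\Gamma(0)$.*

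The proof in [14] first bounds the iterates and then splits according to whether $\|x_n-p\|$ is eventually decreasing. Both cases use the variational inequality for $P_\Gamma$. The first ends with a lemma of Xu [16], and the second with a lemma of Maingé [10].

There are several ways to shorten such proofs. The sequence lemmas of Saejung and Yotkaew [13] and of He and Yang [9] package the case analysis. Barros et al. [4] use a lemma of the same kind for Halpern's iteration in $\mathbb R^n$. Aoyama [1] treats a related scheme by reducing it to a general theorem of Aoyama, Kimura and Kohsaka [2]. Each of these moves the main work into an auxiliary result.

Closest to our proof is the known device of dividing the residual $r_n$ of a step by $t_n$. We recall it from work on split fixed point problems, such as [18], and have not traced its origin. In that approach one bounds the iterates, shows that a quantity like $2\langle p,p-x_{n+1}\rangle-r_n/t_n$ has a finite upper limit, finds the sign of that limit from the variational inequality, and applies Xu's lemma. This leads to the following question.

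**Question:** Can Theorem 1 be derived directly from the fact that no point of $\Gamma$ has smaller norm than $p$?

We show that it can. The idea is to keep a negative quadratic term in place of the usual inner product, so that the recursion is governed by the penalized norm

$$\|y_n\|^2+r_n/t_n .$$

Along any subsequence on which this is bounded, the first term yields a weak cluster point and the second places that point in $\Gamma$. Its lower limit is therefore at least $\|p\|^2$, and convergence follows by iterating a linear inequality. The boundedness step, the case analysis and the variational inequality for $P_\Gamma$ all drop out.

The argument is the proof of Theorem 5, which contains Theorem 1. The lemmas before it concern only the operators, not the iteration, and we prove them in full.

## 2 Preliminaries

Expanding inner products shows that, for finitely many weights $\mu_i\ge0$ with sum $1$ and points $u_i,p\in H$,

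$$\Big\|\sum_i\mu_iu_i-p\Big\|^2=\sum_i\mu_i\|u_i-p\|^2-\sum_{i<j}\mu_i\mu_j\|u_i-u_j\|^2. \tag{3}$$

For $w\in H$ and $a\in K$ we have

$$a=P_Kw\iff\langle w-a,b-a\rangle\le0\quad\text{for all }b\in K. \tag{4}$$

The fixed point set of a quasi-nonexpansive $U:K\to K$ is closed and convex [7]. Indeed, it is the intersection over $x\in K$ of the closed convex sets $\{q\in K:\|Ux-q\|\le\|x-q\|\}$.

**Lemma 2 (Browder [5])** *If $U:K\to K$ is nonexpansive, then $I-U$ is demiclosed at $0$.*

**Proof.** Let $u_k\in K$, $u_k\rightharpoonup q$ and $u_k-Uu_k\to0$. Then $q\in K$, the sequence $\{u_k\}$ is bounded, and $\|u_k-Uq\|\le\|u_k-q\|+o(1)$. Hence

$$\|q-Uq\|^2=\|u_k-Uq\|^2-\|u_k-q\|^2-2\langle u_k-q,q-Uq\rangle\le o(1).\qquad\blacksquare$$

When $g$ is convex with $\frac1\alpha$-Lipschitz gradient on all of $H$, the next lemma is a textbook consequence of the Baillon–Haddad theorem [3]. That theorem extends to open convex sets [12, 15]. However, (H1) concerns only $K$, which may have empty interior. To cover this case we adapt the parallelogram and subdivision argument of D. and G. Wachsmuth [15] so that it stays inside $K$.

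**Lemma 3** *Under (H1), the mapping $S:=P_K(I-\lambda\nabla g)$ satisfies $Fix(S)=\Omega$ and is nonexpansive on $K$.*

**Proof.** By (4), $Sq=q$ means that $\langle\nabla g(q),b-q\rangle\ge0$ for all $b\in K$. Since $g$ is convex, this means that $q\in\Omega$.

Put $h=\frac12\|\cdot\|^2-\lambda g$, so that $S=P_K\circ\nabla h$. If $m\pm d\in K$, then

$$0\le g(m+d)+g(m-d)-2g(m)=\int_0^1\langle\nabla g(m+sd)-\nabla g(m-sd),d\rangle\,ds\le\frac{\|d\|^2}{\alpha},$$

and so $|h(m+d)+h(m-d)-2h(m)|\le\|d\|^2$. Apply this to the two diagonals of a parallelogram with vertices $c,\ c+u,\ c+v,\ c+u+v$ in $K$, that is, with $d=(u\pm v)/2$. Subtracting gives

$$[h(c+u+v)-h(c+u)]-[h(c+v)-h(c)]\le\tfrac12\big(\|u\|^2+\|v\|^2\big). \tag{5}$$

Now let $x,y\in K$, $a=Sx$ and $b=Sy$. For an integer $N\ge2$ set

$$u=\frac{x-y}N,\qquad v=\frac{a-b}N,\qquad c_k=\frac{kx+(N-1-k)y+b}{N}\quad(0\le k\le N-1).$$

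The points $c_k$ and $c_k+v$ lie in $K$ by convexity, and $c_{k+1}=c_k+u$. Sum (5) over $c=c_0,\dots,c_{N-2}$ and multiply by $N$:

$$N\Big[h\big(x+\tfrac{a-x}N\big)-h\big(x+\tfrac{b-x}N\big)\Big]-N\Big[h\big(y+\tfrac{a-y}N\big)-h\big(y+\tfrac{b-y}N\big)\Big]\le\tfrac12\big(\|x-y\|^2+\|a-b\|^2\big).$$

As $N\to\infty$, the left side tends to $\langle\nabla h(x)-\nabla h(y),a-b\rangle$, which is at least $\|a-b\|^2$ by (4). Thus $\|a-b\|\le\|x-y\|$. ■

## 3 Main Results

We first record the fact about compositions from [14, Lemma 10], with a condensed form of its proof.

**Lemma 4** *Under (H2), the mapping $T:=T_1\circ T_2$ is quasi-nonexpansive and $Fix(T)=Fix(T_1)\cap Fix(T_2)$.*

**Proof.** For $x\in K$ and any common fixed point $q$ of $T_1$ and $T_2$, the definitions give

$$\|Tx-q\|^2\le\|T_2x-q\|^2\le\|x-q\|^2-\|x-T_2x\|^2.$$

If $Tx=x$, this forces $T_2x=x$, and then $T_1x=x$. The reverse inclusion is clear, and the display now shows that $T$ is quasi-nonexpansive. ■

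Consequently, under (H1) and (H2), the set $\Gamma=Fix(S)\cap Fix(T)$ is nonempty, closed and convex, so $P_\Gamma(0)$ is defined.

**Theorem 5** *Let $K$ be closed and convex with $0\in K$, and assume (H1)–(H3). With $t_n=\alpha_n(1-\lambda_n)$, suppose that*

*(a) $\alpha_n\to0$ and $\sum_nt_n=\infty$;*

*(b) $\dfrac{t_n}{\theta_n(1-\theta_n)}\to0$ and $\dfrac{t_n}{\beta_n(1-\beta_n)}\to0$.*

*Then the sequence $\{x_n\}$ of (2) converges in norm to $p=P_\Gamma(0)$.*

**Proof.** The point $x_{n+1}$ is the convex combination of $0,x_n,y_n$ with weights $t_n,\ \alpha_n\lambda_n,\ 1-\alpha_n$. In particular, all iterates lie in $K$. Set

$$r_n=\theta_n(1-\theta_n)\|x_n-Tx_n\|^2+\beta_n(1-\beta_n)\|z_n-Sz_n\|^2,\qquad E_n=(1-\alpha_n)\Big(\|y_n\|^2+\frac{r_n}{t_n}\Big).$$

Neither $S$ nor $T$ increases the distance to $p$, so (3), applied to $y_n$ and then to $z_n$, gives $\|y_n-p\|^2\le\|x_n-p\|^2-r_n$. Apply (3) to $x_{n+1}$, keeping from the negative sum only the term for the pair $0,y_n$:

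$$\begin{aligned}\|x_{n+1}-p\|^2&\le t_n\|p\|^2+\alpha_n\lambda_n\|x_n-p\|^2+(1-\alpha_n)\|y_n-p\|^2-t_n(1-\alpha_n)\|y_n\|^2\\&\le(1-t_n)\|x_n-p\|^2+t_n\big(\|p\|^2-E_n\big).\end{aligned} \tag{6}$$

Fix $\varepsilon>0$, and suppose that $E_n<\|p\|^2-\varepsilon$ along a subsequence. Since $\alpha_n\to0$, along this subsequence $y_n$ is bounded and $r_n=O(t_n)$. By (b), along it we have

$$\|x_n-z_n\|\le\|x_n-Tx_n\|\to0,\qquad\|z_n-y_n\|\le\|z_n-Sz_n\|\to0.$$

Along a further subsequence, $x_n$, $y_n$ and $z_n$ therefore converge weakly to the same point $q$. Then $Tq=q$ by (H3), and $Sq=q$ by Lemmas 2 and 3, so $q\in\Gamma$. But $\|q\|^2\le\liminf\|y_n\|^2\le\|p\|^2-\varepsilon$ along that subsequence, contradicting the minimality of $\|p\|$.

Hence there is an $N$ such that $\|p\|^2-E_n\le\varepsilon$ for all $n\ge N$. For these $n$, (6) gives

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-t_n)\big(\|x_n-p\|^2-\varepsilon\big)\le\dots\le\big(\|x_N-p\|^2-\varepsilon\big)\prod_{k=N}^n(1-t_k).$$

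The product tends to $0$ because $\sum_k t_k=\infty$. Thus $\limsup_n\|x_n-p\|^2\le\varepsilon$, and $\varepsilon$ was arbitrary. ■

**Proof of Theorem 1.** A nonempty closed cone contains $0$. Condition (i) gives (a). Since $0<t_n<\alpha_n\to0$, conditions (ii) and (iii) give (b). ■

**Corollary 6** *Let $K$ be closed and convex with $0\in K$. Assume (H1), (H2), (a) and (b), and let $T_1$ be nonexpansive. Then the sequence $\{x_n\}$ of (2) converges in norm to $P_\Gamma(0)$.*

**Proof.** The mapping $T_1\circ T_2$ is nonexpansive, so Lemma 2 supplies (H3). ■

This contains Theorem 12 of [14]. Theorems 13 and 14 there follow from the choices $T_1=T_2=I$, $\theta_n=\frac12$ and $g\equiv0$, $\beta_n=\frac12$, respectively.

**Remark 1** The last display in the proof of Theorem 5 is the usual elementary step behind Xu's lemma [16]. That the cone hypothesis can be relaxed was already noted in [14, Remark 3].

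**Remark 2** Theorem 5 does not require $\lambda_n\to1$, and it lets $\theta_n$ and $\beta_n$ approach the ends of $(0,1)$. For example, it covers $\alpha_n=(n+2)^{-1}$, $\lambda_n=\frac12$ and $\theta_n=\beta_n=1-(n+2)^{-1/2}$, for which each of (i), (ii) and (iii) fails.

## 4 Application to Equilibrium Problems

The application in [14, Theorem 16] carries over to these weaker conditions. For $G:K\times K\to\mathbb R$, put

$$EP(G)=\{x\in K:\ G(x,y)\ge0\text{ for all }y\in K\}.$$

Assume that, for all $x,y,z\in K$,

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{s\downarrow0}G(sz+(1-s)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

The following published result is used only in this section.

**Lemma 7 ([6])** *Assume (A1)–(A4) and let $\rho>0$. For each $x\in H$ there is exactly one point $z=J_\rho x\in K$ such that $\rho\,G(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in K$. The mapping $J_\rho$ is firmly nonexpansive, and $Fix(J_\rho)=EP(G)$.*

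**Theorem 8** *Let $K$ be closed and convex with $0\in K$, let $\rho>0$, and assume (H1), (A1)–(A4), (a) and (b). Let $T_1:K\to K$ be quasi-nonexpansive, and take $T_2=J_\rho|_K$ in (2). If (H3) holds and $\Omega\cap Fix(T_1)\cap EP(G)$ is nonempty, then $\{x_n\}$ converges in norm to the element of least norm of this set.*

**Proof.** By Lemma 7, (H2) holds and $\Gamma$ is the set in question. Apply Theorem 5. ■

## 5 Open Problems

The proof suggests two questions that we do not settle here.

(i) The authors of [14] ask for a Banach space version of their theorem. Can the penalized norm $E_n$ be adapted to uniformly convex and uniformly smooth spaces, where (3) is not available?

(ii) Condition (b) turns $r_n=O(t_n)$ into convergence of the two residuals along a subsequence. Which averaged forms of (b) suffice, if the step with $T$ or the step with $S$ is almost skipped at infinitely many indices?
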